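# Accidental formal concepts under dependent attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Objects with unrelated real causes may share attributes by chance and so generate an accidental formal concept. Vinogradov showed that counterexamples fail to remove such concepts when the $n$ attributes are independent with success probability $p=\sqrt{a/n}$. We allow any law that is at most $e^{\Delta}$ times the Bernoulli law, and study the least probability that a concept with 2 parents survives $m$ counterexamples. For $p=\sqrt{a/n}$, $\Delta=\gamma np$ and $\sqrt n\ll m\ll n$, it has a limit, which is positive exactly when $\gamma<1$. For $0<\gamma\le 1-2/e$ the limit is $1-e^{-c^2a}(1+c^2a)$, where $c\in(0,1)$ solves $c\ln c-c+1=\gamma$. For $1-2/e<\gamma<1$ this formula fails when $a$ is large. We also consider uniform sampling from an arbitrary family of at least $2^{\alpha n}$ descriptions, with $m\to\infty$ subexponentially. The least survival probability then tends to $0$ for $\alpha<(\sqrt5-1)/2$, stays away from $0$ above this threshold, and tends to $1$ for $\alpha>2/3$.

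**Keywords:** formal concept, counterexample, overfitting, dependent attributes, extremal set theory

## 1 Introduction

Learning methods based on Formal Concept Analysis (FCA) [7] take the common attributes of several training objects as a candidate cause. They discard the candidate if some counterexample has all these attributes. Vinogradov [12] measured how often pure chance passes this check. With $n$ independent attributes of probability $\sqrt{a/n}$ and $b\sqrt n$ counterexamples, the concept generated by two objects survives with limit probability

$$1-e^{-a}-ae^{-a}\bigl[1-e^{-b\sqrt a}\bigr]\ \ge\ 1-e^{-a}(1+a). \tag{1}$$

Real attributes are dependent, and dependence can help the check. Split the attributes into three equal groups and consider six kinds of objects. In the table, $0$ means that the whole group is absent, $1$ that it is present, and $*$ that it is filled arbitrarily.

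| kind | group 1 | group 2 | group 3 |
|---|---|---|---|
| common | 0 | $*$ | $*$ |
| common | $*$ | 0 | $*$ |
| common | $*$ | $*$ | 0 |
| rare | 1 | $*$ | $*$ |
| rare | $*$ | 1 | $*$ |
| rare | $*$ | $*$ | 1 |

Two common objects of different kinds share attributes in one group only. Hence three rare counterexamples remove about two thirds of the concepts, although the population can have $2^{2n/3}$ distinct descriptions. We shall see that this example is extremal. With any exponent above $2/3$, subexponentially many counterexamples remove almost nothing, whatever the population is.

We determine how much dependence the conclusion of [12] tolerates, by proving lower bounds together with examples that attain them. Theorem 1 treats the sparse scaling of (1). Theorem 2 treats a constant success probability. Both allow any fixed number of parents, so they also cover a fixed lower bound on the size of the extent. Earlier work and the sources of our tools are discussed in the Conclusions.

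## 2 Basic definitions and facts

In a **context** with attributes $[n]=\{1,\dots,n\}$, each object has a **description**, the set of its attributes. Objects with descriptions $X_1,\dots,X_k$, called **parents**, generate the **concept** with intent

$$S=X_1\cap\dots\cap X_k.$$

Its extent consists of the objects whose descriptions contain $S$. A **counterexample** is an object that lacks the target property. A counterexample with description $Y$ **forbids** the concept if $S\subseteq Y$. The concept **survives** if no counterexample forbids it.

We use two classical results.

**Proposition 1** (Freedman [5]). *For each $n$, consider finitely many $0/1$ trials adapted to a filtration. Let $r_i$ be the conditional probability of success in trial $i$ given the past. If $\max r_i\to0$ and $\sum r_i\to\lambda$ in probability, where $\lambda$ is a constant, then the number of successes converges in distribution to the Poisson law with mean $\lambda$.* □

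**Proposition 2** (Motzkin and Straus [11]). *Suppose that a symmetric relation on a finite set relates two entries of every list of $v+1$ elements, repetitions allowed. Then two independent identically distributed elements are related with probability at least $1/v$.* □

This is the Motzkin–Straus theorem applied to the graph of unrelated pairs, which has no loops and no clique on $v+1$ vertices.

## 3 Probabilistic model with dependent attributes

As in [12], the parents have different real causes, so only accompanying attributes enter $S$. We take $[n]$ to be the set of these attributes. Let $\pi(x)=p^{|x|}(1-p)^{n-|x|}$ be the Bernoulli law on descriptions.

**Definition 1.** *A law $\mu$ on the subsets of $[n]$ is **$\Delta$-bounded** if $\mu(x)\le e^{\Delta}\pi(x)$ for all $x$. Draw $k$ parents and $m\ge1$ counterexamples independently from $\mu$, and let $P(\mu)$ be the probability that the concept survives. Let $P^*$ be the minimum of $P(\mu)$ over all $\Delta$-bounded laws.*

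The case $\Delta=0$ is the model of [12]. Conditioning $\pi$ on arbitrary domain constraints of probability at least $e^{-\Delta}$ gives a $\Delta$-bounded law. Mixtures of $\Delta$-bounded laws are $\Delta$-bounded.

Limits are taken as $n\to\infty$ along arbitrary sequences of laws, so all estimates are uniform in the laws. "With high probability" means with probability $1-o(1)$.

Reveal the attributes of $X\sim\mu$ in order, and put

$$p_i(x)=\mathbf P\bigl(i\in X\mid X\cap[i-1]=x\cap[i-1]\bigr),\qquad f_i(x)=\min\{1,p_i(x)/p\}.$$

If the condition has probability zero, put $p_i(x)=p$. We call $f(x)=(f_1(x),\dots,f_n(x))$ the **profile** of $x$. We identify vectors with step functions on $[0,1]$, so that $\int f=\frac1n\sum f_i$.

The function $\psi(t)=t\ln t-t+1$ is convex and nonnegative. On $[0,1]$ it decreases from $1$ to $0$. The relative entropy of a $q$-coin with respect to a $p$-coin is

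$$d(q)=p\,\psi\Bigl(\frac qp\Bigr)+(1-p)\,\psi\Bigl(\frac{1-q}{1-p}\Bigr)\ \ge\ p\,\psi\Bigl(\frac qp\Bigr). \tag{2}$$

**Lemma 1.** *Let $np\to\infty$, let $p$ stay away from $1$, and fix $\rho\in(0,1)$. If $X$ has a $\Delta$-bounded law, then with high probability*

$$\sum_{i=1}^n d\bigl(p\max\{\rho,f_i(X)\}\bigr)\le\Delta+2(np)^{2/3}.$$

*Proof.* Put $q_i=p\max\{\rho,f_i(x)\}$. Let $\xi_i=\ln(q_i/p)$ if $i\in x$, and $\xi_i=\ln\frac{1-q_i}{1-p}$ otherwise. Since $q_i$ depends only on earlier attributes, $\pi(x)\exp\sum\xi_i$ is a probability law. Therefore $\mathbf E_\mu\exp\sum\xi_i\le e^\Delta$. By Markov's inequality, $\sum\xi_i\le\Delta+(np)^{2/3}$ with high probability.

If $p_i\ge p$, then $\xi_i=0=d(q_i)$. Otherwise $p_i\le q_i\le p$, and $\xi_i$ takes its smaller value when $i\in X$. In both cases the conditional mean of $\xi_i$ given the past is at least $d(q_i)$. Its conditional variance is at most $p\ln^2(\rho(1-p))=O(p)$. Chebyshev's inequality for martingales gives $\sum\xi_i\ge\sum d(q_i)-(np)^{2/3}$ with high probability. □

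**Lemma 2.** *Let $\mu(C)>0$, and let $f^C$ be the profile defined by the law $\mu(\cdot\mid C)$. For $X\sim\mu(\cdot\mid C)$,*

$$\mathbf E\int\bigl(f^C(X)-f(X)\bigr)^2\le\frac{4}{np}\ln\frac1{\mu(C)}.$$

*Proof.* The relative entropy of $\mu(\cdot\mid C)$ with respect to $\mu$ is $\ln(1/\mu(C))$. The relative entropy of an $s$-coin with respect to a $t$-coin is at least $(\sqrt s-\sqrt t)^2$. So the chain rule gives

$$\sum_i\mathbf E\Bigl(\sqrt{p_i^C}-\sqrt{p_i}\Bigr)^2\le\ln\frac1{\mu(C)}.$$

It remains to note that $u\mapsto\min\{1,u^2\}$ is $2$-Lipschitz. □

**Lemma 3.** *For every $t>0$ there is $K=K(t)$ with the following property. For any $n$ and $\mu$, the descriptions can be split into at most $K$ classes so that independent $X_1,\dots,X_k\sim\mu$ satisfy*

$$\mathbf E\Bigl|\int\prod_j f(X_j)-\int\prod_j\bar f(X_j)\Bigr|\le2kt.$$

*Here $\bar f(x)$ is the $\mu$-average of $f$ over the class of $x$.*

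*Proof.* Profiles lie in the unit ball of $L^2[0,1]$, so the quadratic form $w\mapsto\mathbf E\langle f(X),w\rangle^2$ has trace at most $1$. Its eigenvectors with eigenvalues above $t^2$ span a space $U$ of dimension at most $t^{-2}$. Cut the unit ball of $U$ into at most $K(t)$ pieces of diameter at most $t$. Classify $x$ by the projection of $f(x)$ onto $U$.

Put $R=f(X)-\bar f(X)$. Let $\|w\|\le1$, and write $w=w'+w''$ with $w'\in U$ and $w''\perp U$. Then

$$|\langle R,w'\rangle|\le t,\qquad \mathbf E\langle R,w''\rangle^2\le\mathbf E\langle f(X),w''\rangle^2\le t^2.$$

Hence $\mathbf E|\langle R,w\rangle|\le2t$. Now replace the factors $f(X_j)$ by $\bar f(X_j)$ one at a time. At each step the product of the other factors is independent of $X_j$ and has norm at most $1$. □

## 4 Main result for sparse contexts

Fix integers $k\ge2$ and $l\ge1$, and reals $a,\gamma>0$. Throughout this section

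$$p=(a/n)^{1/k},\qquad \Delta=\gamma np,\qquad m=o(n^{l/k}). \tag{3}$$

Let $\Phi(\lambda)$ be the probability that a Poisson variable with mean $\lambda$ is at least $l$. This function is increasing and $1$-Lipschitz.

Call a step function $g:[0,1]\to[0,1]$ **admissible** if $\int\psi(g)\le\gamma$. Define

$$V=\inf\ \mathbf E\,\Phi\Bigl(a\int g_1\cdots g_k\Bigr). \tag{4}$$

Here $g_1,\dots,g_k$ are independent copies of a random admissible function with finitely many possible values, and the infimum is over all such random functions. For $\gamma<1$, let $c\in(0,1)$ solve $\psi(c)=\gamma$.

**Lemma 4.** *Let the parents be independent, with arbitrary and possibly different laws, which define profiles $f^1,\dots,f^k$. Let the counterexamples be drawn independently from a $\Delta$-bounded law. For any $\kappa=\kappa_n\in[0,1]$, the concept survives with probability at least*

$$\Phi(a\kappa)-\mathbf P\Bigl(\int\prod_jf^j(X_j)<\kappa\Bigr)-o(1).$$

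*Proof.* By passing to subsequences, we may assume that $\kappa$ converges. Reveal all parents together, one attribute at a time. The conditional probability $s_i$ of $i\in S$ is at least $\frac an\prod_jf_i^j(X_j)$. Put

$$r_i=\min\Bigl\{\frac an\prod_jf_i^j(X_j),\ a\kappa-r_1-\dots-r_{i-1}\Bigr\}.$$

If $i\in S$, mark it with probability $r_i/s_i$, using fresh randomness. Thus $i$ is marked with conditional probability $r_i\le a/n$.

Append $n$ auxiliary trials, each with success probability $(a\kappa-\sum r_i)/n$. All conditional probabilities now add up to $a\kappa$. By Proposition 1, marks and auxiliary successes together number at least $l$ with probability $\Phi(a\kappa)+o(1)$. If $\int\prod_jf^j(X_j)\ge\kappa$, there are no auxiliary successes.

It remains to show that with high probability no counterexample $Y$ contains $l$ marked attributes. We have $\mathbf Ee^{|Y|}\le e^{(\gamma+e-1)np}$. So $|Y|>(\gamma+3)np$ has probability at most $e^{-np}$, and $\mathbf E|Y|^l=O((np)^l)$. A given $l$-set is entirely marked with probability at most $(a/n)^l$. The union bound gives $m(a/n)^l\,\mathbf E|Y|^l=O(mp^l)=o(1)$. □

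**Lemma 5.** *For every law $\mu$, the probability that $|S|<l$ and the concept survives is at most $(k/(em))^k(n+1)^{l-1}$.*

*Proof.* Fix $T$ with $|T|<l$, and let $z=\mu\{x:x\supseteq T\}$. The probability that $S=T$ and the concept survives is at most $z^ke^{-mz}\le(k/(em))^k$. There are at most $(n+1)^{l-1}$ such sets. □

**Lemma 6.** *Let $0<\gamma<1$. The inequality $\int gh\ge c^2$ holds for all admissible $g,h$ if and only if $\gamma\le1-2/e$.*

*Proof.* The condition $\gamma\le1-2/e$ is equivalent to $c\ge1/e$. Assume it, and put $\lambda=c/\ln(1/c)\ge1/e$. The function

$$xy+\lambda\psi(x)+\lambda\psi(y)$$

attains a minimum on $[0,\infty)^2$. The minimum is interior because $\psi'(0+)=-\infty$. So it satisfies $x=T(y)$ and $y=T(x)$, where $T(x)=e^{-x/\lambda}$. With $z=T(x)/\lambda$,

$$(T\circ T)'(x)=ze^{-z}/\lambda\le1,$$

and equality holds for at most one $x$. Hence $T\circ T$ has only one fixed point. Since $T(c)=c$, the minimum is at $x=y=c$. Therefore

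$$xy\ge c^2+\lambda\bigl(2\gamma-\psi(x)-\psi(y)\bigr).$$

Substituting $g,h$ and integrating gives $\int gh\ge c^2$.

Now let $c<1/e$. The second derivative of $t\mapsto\psi(ce^t)$ at $0$ is $c(1+\ln c)<0$. For small $t>0$, the numbers $x=ce^t$ and $y=ce^{-t}$ therefore satisfy $\psi(x)+\psi(y)<2\gamma$. Decrease $x$ slightly, keeping this inequality. Let $g$ take the values $x,y$ on the two halves of $[0,1]$, and let $h$ take the values $y,x$. Both are admissible, and $\int gh=xy<c^2$. □

**Theorem 1.** *Under (3),*

$$V-o(1)\ \le\ P^*\ \le\ V+\Bigl(\frac{k}{em}\Bigr)^k(n+1)^{l-1}+o(1).$$

*In particular, $P^*\to V$ if also $m/n^{(l-1)/k}\to\infty$. Moreover:*

1. *$V>0$ if and only if $\gamma<1$.*
2. *Let $k=2$. If $\gamma\le1-2/e$, then $V=\Phi(c^2a)$. If $1-2/e<\gamma<1$, then $V<\Phi(c^2a)$ for all sufficiently large $a$.*
3. *If $k=2$ and $\gamma<1$, then $V\to1/\lfloor1/(1-\gamma)\rfloor$ as $a\to\infty$.*

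*Proof. Lower bound.* Let $\mu$ be $\Delta$-bounded and fix $\varepsilon\in(0,1)$. Apply Lemma 3 with $2kt=\varepsilon^2$. Call a class $C$ heavy if $\mu(C)\ge\varepsilon/K$, and let $g_C$ be its average profile. The heavy classes have total probability at least $1-\varepsilon$.

For each $\rho\in(0,1)$ we have $\psi(f)\le\psi(\max\{\rho,f\})+1-\psi(\rho)$. Since $\rho$ can be arbitrarily small, Lemma 1 and (2) show that the positive part of $\int\psi(f(X))-\gamma$ tends to $0$ in probability. It is bounded, so it also tends to $0$ in mean. Jensen's inequality gives $\int\psi(g_C)\le\gamma+o(1)$ for every heavy class. By convexity,

$$h_C=(1-\varepsilon)g_C+\varepsilon$$

is admissible for large $n$.

Condition the parents on lying in heavy classes $C_1,\dots,C_k$. They remain independent. Apply Lemma 4 with

$$\kappa=\max\Bigl\{0,\int\prod_jg_{C_j}-2\varepsilon\Bigr\}.$$

Its main term satisfies

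$$\Phi(a\kappa)\ge\Phi\Bigl(a\int\prod_jh_{C_j}\Bigr)-(k+2)a\varepsilon.$$

By Lemma 2, the integrals $\int\prod_jf^{C_j}(X_j)$ and $\int\prod_jf(X_j)$ differ by $o(1)$ in conditional probability. So the probability subtracted in Lemma 4 is at most $o(1)$ plus the conditional probability of the event

$$\Bigl|\int\prod_jf(X_j)-\int\prod_j\bar f(X_j)\Bigr|>\varepsilon.$$

By Lemma 3 and Markov's inequality, this event has unconditional probability at most $\varepsilon$.

Now average over the boundedly many tuples of heavy classes. The function $h_C$, with a heavy class $C$ chosen in proportion to $\mu(C)$, is allowed in (4). Hence

$$P(\mu)\ge(1-\varepsilon)^kV-(k+2)a\varepsilon-\varepsilon-o(1).$$

Let $\varepsilon\to0$.

*Upper bound.* Take a random function allowed in (4), and replace each value $g$ by $(1-\varepsilon)g+\varepsilon$. This changes the expectation by at most $ka\varepsilon$. Every value now satisfies $g\ge\varepsilon$ and $\int\psi(g)<\gamma$.

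Let $\pi_g$ include the attributes independently, with probabilities $p\,g(i/n)$. Under $\pi_g$, the variable $\ln(\pi_g(X)/\pi(X))$ has variance $O(np)$. By (2), its mean is

$$\sum_i d\bigl(p\,g(i/n)\bigr)=np\Bigl(\int\psi(g)+o(1)\Bigr).$$

So $\pi_g(X)\le\frac12e^\Delta\pi(X)$ with high probability. Conditioning on this event gives a $\Delta$-bounded law within total variation distance $o(1)$ of $\pi_g$.

Let $\mu$ be the mixture of these laws over the random $g$. By the Poisson theorem for independent trials, $\mathbf P(|S|\ge l)$ tends to $\mathbf E\,\Phi(a\int g_1\cdots g_k)$. Lemma 5 accounts for the smaller intents. Let $\varepsilon\to0$ and take the infimum.

*Claim 1.* For $\gamma\ge1$ the zero function is admissible, so $V=0$. For $\gamma<1$, Jensen's inequality gives $\int g\ge c$ for every admissible $g$. Thus

$$\mathbf E\int g_1\cdots g_k=\int(\mathbf Eg_1)^k\ge c^k.$$

The integral $\int g_1\cdots g_k$ is at most $1$, so it is at least $c^k/2$ with probability at least $c^k/2$. Hence $V>0$.

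*Claim 2.* The first assertion follows from Lemma 6 and the choice $g\equiv c$. For the second, take admissible $g,h$ with $\int gh=\kappa<c^2$, each with probability $1/2$. Then $1-V\ge\frac12(1-\Phi(\kappa a))$, which exceeds $1-\Phi(c^2a)$ for large $a$.

*Claim 3.* Put $v=\lfloor1/(1-\gamma)\rfloor$, so that $1-1/v\le\gamma<v/(v+1)$. The indicators of $v$ disjoint intervals of length $1/v$ are admissible. Choosing one uniformly gives $V\le1/v$.

Conversely, take any admissible $g_0,\dots,g_v$, and let $u$ be their pointwise second largest value. Since $\psi$ decreases on $[0,1]$, we have $v\psi(u)\le\sum_j\psi(g_j)$. Consequently

$$\psi\Bigl(\int u\Bigr)\le\frac{\gamma(v+1)}v<1,$$

so $\int u\ge c_0$ for some $c_0=c_0(\gamma)>0$. Then $\sum_{i<j}\int g_ig_j\ge\int u^2\ge c_0^2$. Some pair therefore has $\int g_ig_j\ge\kappa_0:=c_0^2/\binom{v+1}2$. Proposition 2 gives $V\ge\Phi(a\kappa_0)/v$, which tends to $1/v$. □

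To compare with (1), take $k=l=2$ and $0<\gamma\le1-2/e$. For every $\gamma\sqrt{an}$-bounded law and every $m=o(n)$, the concept survives with probability at least

$$1-e^{-c^2a}(1+c^2a)-o(1).$$

This is the right side of (1) with $a$ replaced by $c^2a$. The bound is asymptotically exact for $\sqrt n\ll m\ll n$. For $m=b\sqrt n$ it is within $b^{-2}$ of the optimum in the limit.

## 5 Main result for dense contexts

Now fix $k\ge2$, $p\in(0,1)$ and $\delta>0$. Let $\Delta=\delta n$, and put

$$\sigma=1-\frac{\delta}{\ln(1/(1-p))},\qquad \tau=\frac{\delta}{\ln(1/p)}. \tag{5}$$

An event of probability $e^{-\Delta}$ can confine a description to $\sigma n$ attributes, or force it to contain $\tau n$ given ones. We assume $\sigma,\tau\in(0,1)$. Otherwise the point mass at $\emptyset$ or at $[n]$ is $\Delta$-bounded, and $P^*=0$.

**Lemma 7.** *For every $\eta>0$ there is $\beta>0$ with the following property. Given a $\Delta$-bounded law, one can assign a set $A(x)\subseteq[n]$ to each description so that, for $m\le e^{\beta n}$, both statements below hold with high probability:*

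1. *$|A(X_j)|\ge(\sigma-\eta)n$ for all $j$;*
2. *if $|A(X_1)\cap\dots\cap A(X_k)|\ge(\tau+\eta)n$, then the concept survives.*

*Proof.* Since $d(0)=\ln(1/(1-p))$, we can fix $\rho\in(0,1)$ with $\delta/d(\rho p)<1-\sigma+\eta$. Put $A(x)=\{i:f_i(x)>\rho\}$. Each $i\notin A(X)$ contributes $d(\rho p)$ to the sum in Lemma 1. This proves statement 1.

Write $A=\bigcap_jA(X_j)$, and consider one counterexample $Y$. Fix a small $\varepsilon\in(0,\eta)$.

First condition on $Y$ and reveal the parents one attribute at a time. Whether $i\in A$ is known before attribute $i$ is revealed. If it is, then $i\in S$ with conditional probability at least $(\rho p)^k$. When $S\subseteq Y$, no element of $A\setminus Y$ enters $S$. Hence

$$\mathbf P\bigl(S\subseteq Y,\ |A\setminus Y|\ge\varepsilon n\bigr)\le\bigl(1-(\rho p)^k\bigr)^{\varepsilon n}.$$

Next condition on parents with $|A|\ge(\tau+\eta)n$. Summing over the possible sets $A\setminus Y$ gives

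$$\mathbf P\bigl(|A\setminus Y|<\varepsilon n\bigr)\le e^{\delta n}p^{(\tau+\eta-\varepsilon)n}\sum_{j<\varepsilon n}\binom nj=p^{(\eta-\varepsilon)n}\sum_{j<\varepsilon n}\binom nj.$$

For small $\varepsilon$, there is $\beta>0$ such that both bounds are at most $e^{-2\beta n}$. A union bound over the counterexamples proves statement 2. □

Let $B$ be the piecewise linear function with $B(j)=\binom jk$ at the nonnegative integers. It is convex and nondecreasing. For $v\ge k$ and $\theta\in[0,1]$, put

$$\omega_v(\theta)=B(v\theta)\Big/\binom vk.$$

These functions are continuous. We have $\omega_k(\theta)=\max\{0,k\theta-k+1\}$, and $\omega_v(\theta)\to\theta^k$ as $v\to\infty$.

**Lemma 8.** *In every list of $v$ subsets of $[n]$ of size at least $\theta n$, some $k$ entries have at least $\omega_v(\theta)n$ common elements. For fixed $v$ and $\theta$, there are $v$ subsets of size $\theta n+O(1)$ in which every $k$ have $\omega_v(\theta)n+O(1)$ common elements.*

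*Proof.* Let attribute $i$ lie in $N_i$ of the sets. The sizes of the $k$-wise intersections add up to $\sum_iB(N_i)\ge nB(v\theta)$. This proves the first assertion.

For the second, let $N\in\{\lfloor v\theta\rfloor,\lceil v\theta\rceil\}$ be random with mean $v\theta$, and let $J$ be a uniform $N$-subset of $[v]$. Split $[n]$ into blocks indexed by the possible values of $J$, with sizes proportional to their probabilities up to rounding. The $j$-th set is the union of the blocks with $j\in J$. Any $k$ given indices lie in $J$ with probability $\omega_v(\theta)$. □

**Theorem 2.** *Fix $k,p,\delta$ with $\sigma,\tau\in(0,1)$, and let $\Delta=\delta n$. There is $\beta>0$ such that the following hold whenever $m\to\infty$ and $m\le e^{\beta n}$.*

1. *If $\tau>\sigma^k$, then $P^*\to0$. If $\tau<\sigma^k$, then $\liminf P^*>0$.*
2. *If $\tau<k\sigma-k+1$, then $P^*\to1$. If $\tau>k\sigma-k+1$, then $\limsup P^*\le1-k!/k^k$.*
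3. *If $k=2$, $v\ge2$ and $\omega_v(\sigma)<\tau<\omega_{v+1}(\sigma)$, then $P^*\to1/v$.*

*Proof. Lower bounds.* Apply Lemma 7 with $\eta$ small enough for the strict inequalities used below, and take $\beta$ from it. Write $A=\bigcap_jA(X_j)$. Then

$$P(\mu)\ge\mathbf P\bigl(|A|\ge(\tau+\eta)n\bigr)-o(1).$$

In claim 1, independence and convexity give

$$\frac{\mathbf E|A|}n=\frac1n\sum_i\mathbf P\bigl(i\in A(X_1)\bigr)^k\ge(\sigma-\eta)^k-o(1).$$

Since $|A|\le n$, we get $\liminf P^*\ge(\sigma-\eta)^k-(\tau+\eta)>0$.

In claim 2, with high probability $|A|/n\ge1-k(1-\sigma+\eta)>\tau+\eta$.

In claim 3, we have $\omega_{v+1}(\sigma-\eta)>\tau+\eta$. Restrict attention to the descriptions with $|A(x)|\ge(\sigma-\eta)n$, which carry probability $1-o(1)$. Relate $x$ and $x'$ if $|A(x)\cap A(x')|\ge(\tau+\eta)n$. Lemma 8 verifies the hypothesis of Proposition 2, so $P(\mu)\ge1/v-o(1)$.

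*Upper bounds.* We show that $\omega_v(\sigma)<\tau$ implies

$$\limsup P^*\le1-\frac{v(v-1)\cdots(v-k+1)}{v^k}. \tag{6}$$

Choose $\theta\in(\sigma,1)$ with $\omega_v(\theta)<\tau$, and take the sets $A_1,\dots,A_v$ constructed in Lemma 8. For $j\in[v]$ and each $k$-subset $J\subseteq[v]$, define

$$\mathcal C_j=\{x:x\subseteq A_j\},\qquad \mathcal R_J=\Bigl\{x:x\supseteq\bigcap_{j\in J}A_j\Bigr\}.$$

By (5), each of these families has $\pi$-probability at least $e^{-\delta n}$ for large $n$. So $\pi$ conditioned on any one of them is $\Delta$-bounded. Mix these laws, giving weight $(1-\varepsilon)/v$ to each $\mathcal C_j$ and weight $\varepsilon/\binom vk$ to each $\mathcal R_J$.

Since $m\to\infty$, with high probability every $\mathcal R_J$ contains a counterexample. The concept is then forbidden whenever the parents are drawn from $k$ different components $\mathcal C_j$. Letting $\varepsilon\to0$ proves (6).

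Use (6) with $v\to\infty$ for claim 1, with $v=k$ for claim 2, and with the given $v$ for claim 3. □

The case $p=1/2$ gives a statement with no assumption on the attributes at all.

**Corollary 1.** *Fix $\alpha\in(0,1)$, and let $m\to\infty$ with $\ln m=o(n)$. Draw 2 parents and $m$ counterexamples independently and uniformly from a family of at least $2^{\alpha n}$ distinct descriptions. The least survival probability over all such families tends to $0$ if $\alpha<(\sqrt5-1)/2$, and stays away from $0$ if $\alpha>(\sqrt5-1)/2$. It tends to $1$ if $\alpha>2/3$, and to $1/v$ if $\omega_v(\alpha)<1-\alpha<\omega_{v+1}(\alpha)$. The first values are:*

| $\alpha$ | $(\frac23,1)$ | $(\frac9{14},\frac23)$ | $(\frac{16}{25},\frac9{14})$ | $(\frac7{11},\frac{16}{25})$ |
|---|---|---|---|---|
| limit | $1$ | $1/3$ | $1/4$ | $1/5$ |

*Proof.* Take $k=2$, $p=1/2$ and $\delta=(1-\alpha)\ln2$, so that $\sigma=\alpha$ and $\tau=1-\alpha$. The uniform law on such a family is $\delta n$-bounded, and Theorem 2 gives the lower bounds.

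In the construction for (6), every $\mathcal C_j$ and $\mathcal R_J$ has at least $2^{\alpha'n}$ members for some $\alpha'>\alpha$. Choose pairwise disjoint subfamilies, of size $N=\lceil2^{\alpha n}\rceil$ in each $\mathcal C_j$ and of size $\lceil\varepsilon N\rceil$ in each $\mathcal R_J$. The uniform law on their union gives (6) by the same argument.

Finally, the roots of $\omega_v(\alpha)=1-\alpha$ for $v=2,\dots,6$ are $\frac23,\frac23,\frac9{14},\frac{16}{25},\frac7{11}$. □

## Conclusions

The overfitting found in [12] persists under strong dependence. In the sparse scaling with two parents and $\sqrt n\ll m\ll n$, it is unavoidable for $\gamma np$-bounded laws exactly when $\gamma<1$. For an arbitrary population of $2^{\alpha n}$ distinct descriptions, the corresponding threshold is $\alpha=(\sqrt5-1)/2$.

Vinogradov later studied the rate of convergence in (1) [13]. Bodini [4] recently obtained precise asymptotics for the number of concepts in Bernoulli contexts. We know of no earlier sharp survival bounds for dependent attributes.

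The closest combinatorial results concern pairs of sets. Alon and Frankl [2] bounded the numbers of disjoint and of comparable pairs in a family of $2^{\alpha n}$ sets. They found a threshold at $\alpha=1/2$ and a staircase of Turán densities below it. Their results were sharpened by Alon, Das, Glebov and Sudakov [1] and by Hunter, Milojević, Sudakov and Tomon [9]. Our threshold $2/3$ is an analogue of their $1/2$, and unions of subcubes are extremal in both problems. The positive lower threshold has no counterpart for comparable pairs, where a positive fraction of pairs is incomparable for every $\alpha>0$. For sets of size $\sqrt n$, Babai, Frankl and Simon [3] showed that almost all pairs can be disjoint only in families of density $e^{-\Omega(\sqrt n)}$. Theorem 1 gives the exact trade-off at this scale for laws bounded relative to $\pi$.

Several of our tools are borrowed. Revealing independent random sets one coordinate at a time is standard in entropy arguments, notably Gilmer's [8]; the sharp form of his argument also involves the golden ratio. Lemma 3 is a weak regularity lemma in the manner of Frieze and Kannan [6]. The count in Lemma 5 is the one used in [9, Lemma 1.11]. The fixed-point bifurcation in Lemma 6 is familiar from Karp and Sipser [10]. Lemma 8 is the classical Plotkin–Johnson count.

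We have not found a closed form for $V$ when $1-2/e<\gamma<1$, or the exact worst-case limit at $m=b\sqrt n$. The behaviour at the jump points of Theorem 2 and the best exponent $\beta$ also remain open.
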